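# Cayley Averaging with Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the inverse of the Cayley retraction on the Stiefel manifold is the negative gradient of the divergence $-2\log\det\frac12(I+X^TY)$. Averaging with this retraction is therefore a non-convex minimization problem, for which we prove global guarantees that do not depend on the dimension. A critical point at spectral distance less than $1$ from all of the data is the unique global minimizer, and the constant $1$ is sharp. Data in any spectral ball of radius $0.955$ have a unique average, and no radius larger than $1$ has this property in general. The divergence also gives closed-form bounds on the canonical geodesic distance which are asymptotically exact.

**Key words.** Stiefel manifold, Cayley retraction, barycenter, global optimality, geodesic distance

**AMS subject classifications.** 65K05, 90C26, 15A45, 53C30

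## 1. Introduction

Orthonormal matrices have to be averaged in signal processing, in model reduction and, more recently, in the merging of neural networks [3, 5, 8, 9]. They also have to be averaged and extrapolated inside optimization algorithms. In order to apply momentum on the Stiefel manifold, Siegel [14] used the fact that the Cayley retraction $R$ of Wen and Yin [17] is inverted by the matrix
$$V(X,Y)=2Y(I+X^TY)^{-1}. \tag{1.1}$$
He averages two points by moving from $X$ along a fraction of $V(X,Y)$, and suggests that this operation may be useful elsewhere. For points $Y_1,\dots,Y_N$ with weights $w_i$, the corresponding notion of average is a solution of
$$\sum_i w_iV(X,Y_i)=0\quad\text{in the dual tangent space at }X. \tag{1.2}$$

The matrix (1.1) is a cheap substitute for the Riemannian logarithm. The logarithm, however, is the negative gradient of half the squared distance, and the theory of Riemannian means rests on this. In this paper, we ask whether (1.1) is also a gradient, and if so, when (1.2) determines a well-defined average.

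We find that $V=-\nabla_XD$ for
$$D(X,Y)=-2\log\det\tfrac12(I+X^TY), \tag{1.3}$$
so that (1.2) is the optimality condition for $F=\sum_iw_iD(\cdot,Y_i)$. Although $F$ is not convex, a solution of (1.2) is its unique global minimizer whenever
$$\sum_iw_iV(X,Y_i)^TV(X,Y_i)\prec\tfrac{16}{9}I.$$
This holds, in particular, when all of the data are at spectral distance less than $1$ from $X$. For $n\times k$ matrices with $2\le k\le n-2$, neither constant can be increased. We also show that a unique minimizer exists whenever the data lie in some spectral ball of radius less than $0.9553$. The best possible radius here is at most $1$ when $2\le k\le n-2$, and we do not determine it exactly. For all other $k$ we show that it equals $\sqrt2$.

Averages defined by inverse retractions were introduced by Kaneko, Fiori and Tanaka [9], who also consider Cayley-type liftings. Such averages are specified by a fixed point equation. Bouchard, Laurent, Said and Le Bihan [3] solved this equation for the orthographic retraction, where it gives the projected arithmetic mean. The domain and conditioning of the inverse Cayley retraction are studied in [8, 11, 14]. We know of no earlier variational principle or explicit uniqueness radius for (1.2) on a general Stiefel manifold. Two special cases of (1.3) are familiar. On the sphere it is, up to normalization and the antipodal map, the reflector antenna cost [16]. On $SO(n)$ it is an affine function of the log-density of the Cayley distribution [10].

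For the Riemannian mean, the standard uniqueness theorem is due to Afsari [1], and for spheres to Buss and Fillmore [4]. On the Stiefel manifold it applies to geodesic balls of radius at most $\pi/2$, however large $k$ is. By comparison, a spectral ball of radius $r$ contains points at geodesic distance at least $r\sqrt{k/2}$ from its center when $n\ge2k$. Moreover, Wang and Lim [15] have shown that the logarithm and the distance have no closed form when $2\le k\le n-2$. Bounds on the distance in terms of the Frobenius norm are given in [12], but any such bounds must differ by a factor of $\sqrt2$ for nearby points. The bounds we obtain from (1.3) have ratio tending to $1$.

Section 2 fixes notation. In section 3, we derive the divergence and compare it with the geodesic distance. In section 4, we prove the certificate of global optimality, using a determinant inequality whose proof is in the appendix. In section 5, we prove existence and uniqueness of the average. Section 6 contains the examples which limit the constants.

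## 2. The Stiefel Manifold

Let $n\ge2$, $1\le k\le n$ and $S_{n,k}=\{X\in\mathbb R^{n\times k}:X^TX=I\}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $Y,Z\in S_{n,k}$,
$$\|Y-Z\|\le r\iff\langle Ya,Za\rangle\ge(1-r^2/2)|a|^2\ \text{ for all }a\in\mathbb R^k. \tag{2.1}$$

A tangent vector at $X$ has the form $\xi=X\Omega+X_\perp B$, where $\Omega$ is skew-symmetric and $[X,X_\perp]$ is orthogonal. We use the canonical metric $\|\xi\|_g^2=\frac12\|\Omega\|_F^2+\|B\|_F^2$. For $k<n$ it is a quotient of the bi-invariant metric on $SO(n)$ (see [6]), so its distance is
$$d(X,Y)^2=\min\Big\{\sum_j\omega_j(Q)^2:\ Q\in SO(n),\ QX=Y\Big\}. \tag{2.2}$$
Here $\omega_j(Q)\in[0,\pi]$ are the rotation angles of $Q$, one for each rotation plane.

Following [14], we regard any $W\in\mathbb R^{n\times k}$ as a dual tangent vector through the Frobenius pairing. It is the zero dual vector exactly when $W=XS$ with $S$ symmetric. The associated tangent vector is $\phi_g(W)=W-XW^TX$, and the Cayley retraction is
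$$R(X,\phi_g(W))=(I-A)^{-1}(I+A)X,\qquad A=\tfrac12(WX^T-XW^T).$$

When $I+X^TY$ is invertible, we put $M=2(I+X^TY)^{-1}$, so that (1.1) reads $V=YM$. Taking $W=V$ gives $A(X+Y)=Y-X$, which is the relation $R(X,\phi_g(V))=Y$. We will often use
$$X^TV+M=2I,\qquad V^TV=M^TM,\qquad M+M^T\succeq2I. \tag{2.3}$$
The inequality follows from the two identities and $XX^T\preceq I$. It is an equality when $k=n$.

## 3. The Cayley Divergence

Since $X^TY$ is a real contraction, the number
$$\delta(X,Y)=\det\tfrac12(I+X^TY)$$
lies in $[0,1]$. We call $D=-2\log\delta\in[0,\infty]$ the Cayley divergence.

**Theorem 3.1.** *The function $D$ is symmetric and vanishes only when $X=Y$. Wherever it is finite, $\nabla_XD(X,Y)=-V(X,Y)$, and so*
$$Y=R\big(X,-\phi_g(\nabla_XD(X,Y))\big).$$

*Proof.* Symmetry follows by transposing. The singular values of $\frac12(I+X^TY)$ are at most $1$. If all of them equal $1$, then $X^TYa=a$ for every $a$, and so $X=Y$. Finally, the derivative of $D$ in the direction $\xi$ is
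$$-2\operatorname{Tr}\big((I+X^TY)^{-1}\xi^TY\big)=-\operatorname{Tr}(\xi^TV).\qquad\square$$

Thus $D$ is related to the Cayley retraction in the same way that $\frac12d^2$ is related to the exponential map. The next result shows that these two functions also control each other globally.

**Theorem 3.2.** *Let $k<n$ and $\ell=\min\{k,\lfloor n/2\rfloor\}$. For all $X,Y\in S_{n,k}$, with $\delta=\delta(X,Y)$,*
$$2\arccos\big(\delta^{1/2}\big)\le d(X,Y)\le2\sqrt\ell\,\arccos\big(\delta^{1/(2\ell)}\big). \tag{3.1}$$

*Proof.* The manifold is connected and real-analytic, so pairs with $\delta>0$ are dense, and it suffices to treat these. Choose coordinates in which $X$ consists of the first $k$ columns of the identity. If $Q\in O(n)$ satisfies $QX=Y$, then its leading block is $Q_{11}=X^TY$. Consider the matrix
$$H=Q_{22}-Q_{21}(I+Q_{11})^{-1}Q_{12},$$
which also appears in the work of Neretin [13]. Given $b\in\mathbb R^{n-k}$, set $a=-(I+Q_{11})^{-1}Q_{12}b$. Then $Q(a,b)=(-a,Hb)$, so $H$ is orthogonal. The Schur complement formula gives
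$$\det\tfrac12(I+Q)=\delta\,\det\tfrac12(I+H)\le\delta. \tag{3.2}$$
For $Q_*=Q\operatorname{diag}(I,H^T)$ the corresponding matrix $H$ is the identity, so equality holds in (3.2). In particular $-1$ is not an eigenvalue of $Q_*$, and $Q_*\in SO(n)$. Also $Q_*$ fixes $(0,b)$ whenever $(Q_*)_{12}b=0$. Hence $Q_*-I$ has rank at most $2k$, and $Q_*$ has at most $\ell$ non-zero angles.

For a rotation $Q$ we have $-\log\det\frac12(I+Q)=\sum_jh(\omega_j^2)$, where
$$h(s)=-2\log\cos\frac{\sqrt s}2=-2\sum_{j\ge1}\log\Big(1-\frac{s}{(2j-1)^2\pi^2}\Big).$$
This function is increasing and convex on $[0,\pi^2)$ and vanishes at $0$, so it is superadditive. If $d<\pi$, applying (3.2) to the minimizer in (2.2) gives $-\log\delta\le h(d^2)$. This is the lower bound in (3.1), which is trivial when $d\ge\pi$. Applying Jensen's inequality to the angles of $Q_*$ and using (2.2) gives $-\log\delta\ge\ell\,h(d^2/\ell)$, which is the upper bound. $\square$

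In particular, $D=\frac12d^2+O(d^4)$, and the ratio of the two bounds tends to $1$ as $Y\to X$. The lower bound is attained by turning one column of $X$ toward a direction orthogonal to all of its columns.

Since the singular values of $\frac12(I+X^TY)$ lie in $[\delta,1]$, we also obtain the condition number bound
$$\kappa(I+X^TY)\le\sec^2\big(d(X,Y)/2\big)\quad\text{whenever }d(X,Y)<\pi.$$
The same example attains it when $k\ge2$. This is the sharp form of the conditioning lemma in [14], which requires $d<\sqrt{3/2}$.

## 4. Averaging on the Stiefel Manifold

Fix $Y_1,\dots,Y_N\in S_{n,k}$ and positive weights $w_i$ which sum to $1$. We write $\mathbb E$ for the weighted average over $i$, and set
$$F(X)=\mathbb E\,D(X,Y_i).$$
A global minimizer of $F$ is called a *Cayley average*. We write $V_i$ and $M_i$ for the matrices of section 2 belonging to the pair $(X,Y_i)$.

We call $X$ *balanced* if $F(X)<\infty$ and (1.2) holds, that is, if $\mathbb EV_i=XS$ with $S$ symmetric. By Theorem 3.1, the balanced points are the critical points of $F$. The usual fixed point iteration for retraction-based averages [3, 9] is
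$$X\leftarrow R\big(X,\phi_g(\mathbb EV_i)\big), \tag{4.1}$$
which we now recognize as gradient descent on $F$ with step size $1$. The two-point formula of [14] is the first step of (4.1), started at one of the two points.

All of our guarantees will take the following form.

**Definition 4.1.** Let $m>0$. A balanced point $X$ is an *$m$-stable average* if, for all $X'\in S_{n,k}$ and all tangent vectors $\xi$ at $X$,
$$F(X')\ge F(X)+\frac m4\|X'-X\|_F^2, \tag{4.2}$$
$$m\|\xi\|_g^2\le\operatorname{Hess}F(X)(\xi)\le(2-m)\|\xi\|_g^2. \tag{4.3}$$

An $m$-stable average is the only Cayley average. The derivative of (4.1) at such a point is $I-\operatorname{Hess}F(X)$, so (4.1) converges to it locally with asymptotic rate at most $1-m$.

### 4.1. From Balance to Global Optimality

Convexity is not available, because the manifold is compact. We replace it by the following inequality, which bounds the effect of a mean-zero perturbation on a determinant. Here $^*$ denotes the conjugate transpose.

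**Lemma 4.2.** *Let $\Theta_i\in\mathbb R^{n\times k}$ satisfy $\mathbb E\Theta_i=0$, and let $\theta\ge0$. Assume one of the following.*

*(a) $\mathbb E\,\Theta_i^T\Theta_i\preceq\theta I$.*

*(b) There are positive definite matrices $P_1$ and $P_2$ with $\mathbb E\,\Theta_i^TP_2\Theta_i\preceq\theta^2P_1$ and $\mathbb E\,\Theta_iP_1\Theta_i^T\preceq P_2$.*

*Then for all $T\in\mathbb C^{k\times k}$ and $L\in\mathbb C^{k\times n}$,*
$$\prod_i\big|\det(T+L\Theta_i)\big|^{2w_i}\le\det(TT^*+\theta LL^*). \tag{4.4}$$

*Proof.* See appendix A. $\square$

Let $X$ be balanced. By (2.3), we have $\mathbb EM_i=2I-S$ and $S\preceq I$. We define
$$K=S(2I-S)^{-1}\preceq I,\qquad C=I-\tfrac12XSX^T\succeq\tfrac12I,$$
and note that $C^{-1}=I+XKX^T$. If $S\succ0$, we also define the mean-zero matrices
$$\Theta_i=C^{-1/2}(V_i-XS)(2S)^{-1/2}. \tag{4.5}$$

**Proposition 4.3.** *Let $X$ be balanced with $S\succ0$. If the matrices (4.5) satisfy (a) or (b) with $\theta<1$, then $X$ is an $m$-stable average with $m=(1-\theta)\lambda_{\min}(S)$.*

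*Proof.* Let $X'\in S_{n,k}$ and $\Delta=\frac12(X'-X)$. Then
$$(I+X'^TY_i)(I+X^TY_i)^{-1}=I+\Delta^TV_i.$$
Conjugating by $S^{1/2}$ turns this matrix into $T+L\Theta_i$, where
$$T=I+S^{1/2}\Delta^TXS^{1/2},\qquad L=\sqrt2\,S^{1/2}\Delta^TC^{1/2}.$$
The constraint on $X'$ says that $\Delta^TX+X^T\Delta=-2\Delta^T\Delta$. Consequently,
$$TT^T=I+S^{1/2}\Delta^T(XSX^T-2I)\Delta S^{1/2}=I-LL^T.$$
Lemma 4.2 now gives
$$e^{F(X)-F(X')}=\prod_i|\det(T+L\Theta_i)|^{2w_i}\le\det\big(I-(1-\theta)LL^T\big)\le e^{-(1-\theta)\|L\|_F^2}.$$
Since $C\succeq\frac12I$, we have $\|L\|_F^2\ge\lambda_{\min}(S)\|\Delta\|_F^2$, and (4.2) follows.

For the Hessian, let $X'=\exp_X(s\xi)$. Then $T=I+O(s)$ and $L=sL_0+O(s^2)$, with $L_0=S^{1/2}\xi^TC^{1/2}/\sqrt2$. We expand
$$F(X')-F(X)=-\log\det(I-LL^T)-2\,\mathbb E\log\det(I+T^{-1}L\Theta_i)$$
and use $\mathbb E\Theta_i=0$ to obtain
$$\operatorname{Hess}F(X)(\xi)=2\|L_0\|_F^2+2\,\mathbb E\operatorname{Tr}\big[(L_0\Theta_i)^2\big].$$
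Next, apply (4.4) with $T=I$ and $L=zL_0$, and let $z\to0$ along the real and the imaginary axes. This shows that $|\mathbb E\operatorname{Tr}[(L_0\Theta_i)^2]|\le\theta\|L_0\|_F^2$.

Finally, write $\xi=X\Omega+X_\perp B$, and work in an eigenbasis of $S$ with eigenvalues $s_p\in(0,1]$. Then
$$2\|L_0\|_F^2=\operatorname{Tr}(SB^TB)+\frac12\sum_{p,q}(s_p+s_q-s_ps_q)\,\Omega_{pq}^2,$$
which lies between $\lambda_{\min}(S)\|\xi\|_g^2$ and $\|\xi\|_g^2$. Since $1+\theta\le2-m$, this proves (4.3). $\square$

### 4.2. A Computable Certificate

Condition (a) can be checked using only matrices which are already formed in iteration (4.1).

**Theorem 4.4.** *Let $X$ be balanced, and suppose that*
$$\mu:=\big\|\mathbb E\,V_i^TV_i\big\|^{1/2}<\tfrac43.$$
*Then $X$ is a $(4-3\mu)$-stable average. In particular, if $\|Y_i-X\|\le r<1$ for all $i$, then $X$ is a $(1-r^2)$-stable average.*

*Proof.* We have $(2I-S)^2\preceq\mathbb EM_i^TM_i\preceq\mu^2I$, so the eigenvalues of $S$ lie in $[2-\mu,1]$. Put $U_i=V_i-XS$. By (2.3), $X^TU_i=-(M_i-\mathbb EM_i)$. Using $C^{-1}\preceq I+XX^T$, we get
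$$\mathbb E\,U_i^TC^{-1}U_i\preceq\big(\mathbb EV_i^TV_i-S^2\big)+\big(\mathbb EM_i^TM_i-(2I-S)^2\big)\preceq2\mu^2I-S^2-(2I-S)^2.$$
Therefore
$$\mathbb E\,\Theta_i^T\Theta_i\preceq\psi(S),\qquad\psi(s)=2-s-\frac{2-\mu^2}{s}.$$
The function $\psi$ is decreasing for $s\ge2-\mu$, because $(2-\mu)^2-(2-\mu^2)=2(\mu-1)^2\ge0$. So (a) holds with
$$\theta=\psi(2-\mu)=\frac{2(\mu-1)}{2-\mu}<1.$$
Since $(1-\theta)(2-\mu)=4-3\mu$, the first claim follows from Proposition 4.3.

If $\|Y_i-X\|\le r$, then (2.1) shows that the singular values of $I+X^TY_i$ are at least $2-r^2/2$. Thus $\mu\le4/(4-r^2)$, and so $4-3\mu\ge1-r^2$. $\square$

The first hypothesis restricts only an average over the data, so it allows distant points of small weight. It also makes no reference to how $X$ was found.

## 5. Existence and Uniqueness of the Average

Theorem 4.4 applies after a balanced point has been computed. We now give a condition on the data alone. Let $\gamma_*=0.54368\ldots$ be the real root of $\gamma^3+\gamma^2+\gamma=1$, and let
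$$r_*=\sqrt{2-2\gamma_*}=0.9553\ldots$$

**Theorem 5.1.** *Suppose that $\|Y_i-Z\|\le r<r_*$ for some $Z\in S_{n,k}$ and all $i$. Then the Cayley average is unique, and it is $m$-stable with $m=(r_*^2-r^2)/16$. No other balanced point $X$ satisfies $\|X-Z\|<r_*$.*

The proof has two steps. We construct a balanced point with a lower bound on $K$ by a fixed point argument, and then we verify condition (b) at that point. In both steps we identify a matrix $A$ with its graph $\{(Aa,a)\}\subset\mathbb R^n\times\mathbb R^k$ and describe balls of matrices by indefinite quadratic forms. This device is standard in the theory of Krein spaces [2].

For now we assume only that $\|Y_i-Z\|\le r<\sqrt2$. Fix $\gamma>0$ such that $\epsilon:=1-r^2/2-\gamma>0$. For $t\ge0$, define
$$\alpha_t(y,a)=|a|^2-|y|^2+2t\big(\langle y,Za\rangle-\gamma|a|^2\big)=\rho_t^2|a|^2-|y-tZa|^2,$$
where $\rho_t=(1-2t\gamma+t^2)^{1/2}$. By (2.1),
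$$\alpha_t(Y_ia,a)\ge2t\epsilon|a|^2. \tag{5.1}$$

### 5.1. Construction of a Balanced Point

Fix $t$ with $2t\gamma>1$ and $t\ge2\gamma$. Write $\rho=\rho_t$ and $\lambda=t-\rho>0$. The set
$$\mathcal B=\{A\in\mathbb R^{n\times k}:\ \|A\|\le1,\ \|A-tZ\|\le\rho\}$$
is compact and convex, and it contains the data. It consists of the matrices on whose graphs both $\alpha_0$ and $\alpha_t$ are non-negative.

Every $A\in\mathcal B$ satisfies $\langle Aa,Za\rangle\ge\lambda|a|^2$. Hence its polar decomposition $A=X_AK_A$ depends continuously on $A$, and $\lambda I\preceq K_A\preceq I$.

For $X\in S_{n,k}$, let
$$\mathcal N_X=\{(y,a):X^Ty+a=0\}.$$
We always have $\alpha_0\le0$ on $\mathcal N_X$. We call $X$ *admissible* if $\alpha_t$ is negative definite on $\mathcal N_X$.

**Lemma 5.2.** *Suppose that $X_A$ is admissible for every $A\in\mathcal B$. Then there is an admissible balanced point with $K\succeq\lambda I$. Moreover, every balanced point in $\mathcal B$ is admissible and has $K\succeq\lambda I$.*

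*Proof.* Let $A\in\mathcal B$ and $X=X_A$. If $(I+X^TY_i)a=0$, then $(Y_ia,a)\in\mathcal N_X$, and (5.1) forces $a=0$. So $V_i$ and $M_i$ are defined. Write $\bar V$ and $\bar M$ for their averages.

Given $v\in\mathbb R^k$, let $p_i=(V_iv,M_iv)$ and $\bar p=\mathbb Ep_i$. The vector $p_i$ lies in the graph of $Y_i$, and $p_i-\bar p\in\mathcal N_X$ by (2.3). For both $\alpha=\alpha_0$ and $\alpha=\alpha_t$ we therefore have
$$\alpha(\bar p)=\mathbb E\,\alpha(p_i)-\mathbb E\,\alpha(p_i-\bar p)\ge0.$$
If $\bar Mv=0$, the case $\alpha=\alpha_0$ gives $\bar Vv=0$, and then $v=0$ by (2.3). It follows that $\Phi(A)=\bar V\bar M^{-1}$ is a continuous map from $\mathcal B$ to itself.

By Brouwer's theorem, $\Phi$ has a fixed point $A$. There we have $\bar V=XK_A\bar M$, and (2.3) gives $\bar M=2(I+K_A)^{-1}$. Thus $X$ is balanced, with $S=2K_A(I+K_A)^{-1}$ and $K=K_A\succeq\lambda I$.

Now let $X\in\mathcal B$ be any balanced point. It is its own polar factor, so it is admissible and $\Phi(X)=XK\in\mathcal B$. If $Ka=sa$ with $|a|=1$, then $s\langle Xa,Za\rangle\ge\lambda$ and $0<\langle Xa,Za\rangle\le1$. Hence $s\ge\lambda$. $\square$

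### 5.2. Stability of the Balanced Point

**Lemma 5.3.** *Let $X$ be admissible and balanced, with $K\succeq\max\{\frac25,\,1-2\gamma^2\}\,I$. Then the matrices (4.5) satisfy (b) with $\theta^2=1-\gamma\epsilon$.*

*Proof.* We use the form
$$\alpha(y,a):=\alpha_{2\gamma}(y,a)=|a|^2-|y-2\gamma Za|^2.$$
It is a convex combination of $\alpha_0$ and $\alpha_t$ with positive weight on $\alpha_t$, so it is negative definite on $\mathcal N_X$.

Give $\mathbb R^n\times\mathbb R^k$ the inner product $y^Ty'+a^TKa'$. We claim that $\alpha\le0$ on the orthogonal complement of the graph of each $Y_i$. If not, there is a vector $(u,a)$ with
$$Y_i^Tu+Ka=0,\qquad|a|=1,\qquad|u-2\gamma Za|<1.$$
But then
$$0=\langle u,Y_ia\rangle+\langle a,Ka\rangle\ge2\gamma\langle Za,Y_ia\rangle-1+(1-2\gamma^2)\ge2\gamma\epsilon,$$
which is impossible.

Next, define maps from $\mathbb R^k$ and $\mathbb R^n$ into the product space by
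$$J_1=\begin{bmatrix}XS\\2I-S\end{bmatrix}(2S)^{-1/2},\qquad J_2=\begin{bmatrix}I\\-X^T\end{bmatrix}C^{1/2}.$$
The identities $K(2I-S)=S$ and $C^{-1}=I+XKX^T$ show that these are isometries with orthogonal ranges. The range of $J_2$ is $\mathcal N_X$. By (2.3) and (4.5),
$$J_1+J_2\Theta_i=\begin{bmatrix}V_i\\M_i\end{bmatrix}(2S)^{-1/2}.$$
So the range of $J_1+J_2\Theta_i$ is the graph of $Y_i$, and the range of $J_2-J_1\Theta_i^T$ is orthogonal to this graph.

Define symmetric matrices $P_1$ and $P_2$ by
$$v^TP_1v=\alpha(J_1v),\qquad u^TP_2u=-\alpha(J_2u).$$
Then $P_2\succ0$. We average the inequalities $\alpha(J_2u-J_1\Theta_i^Tu)\le0$. The cross terms vanish because $\mathbb E\Theta_i=0$, and we obtain
$$\mathbb E\,\Theta_iP_1\Theta_i^T\preceq P_2.$$

For the other inequality, write $J_1v+J_2\Theta_iv=(Y_ia,a)$. Comparing norms gives $|v|^2\le|a|^2+a^TKa\le2|a|^2$. By (5.1), the value of $\alpha$ on this vector is at least $4\gamma\epsilon|a|^2\ge2\gamma\epsilon|v|^2$. Averaging gives
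$$P_1-\mathbb E\,\Theta_i^TP_2\Theta_i\succeq2\gamma\epsilon I, \tag{5.2}$$
and in particular $P_1\succ0$.

Finally, $J_1v$ has the form $(XKb,b)$, where $|v|^2=|Kb|^2+b^TKb\ge\frac12|b|^2$. Since $\alpha(J_1v)\le|b|^2$, we have $P_1\preceq2I$. Combining this with (5.2) gives $\mathbb E\,\Theta_i^TP_2\Theta_i\preceq(1-\gamma\epsilon)P_1$. $\square$

### 5.3. Proof of Theorem 5.1

As $\gamma\downarrow\gamma_*$, the product $\gamma\epsilon$ tends to $\gamma_*(r_*^2-r^2)/2$. Since $\gamma_*>\frac12$, we may choose $\gamma\in(\gamma_*,0.545)$ with $\gamma\epsilon\ge(r_*^2-r^2)/4$. We take
$$t=\frac{2\gamma^2(1-\gamma)}{2\gamma-1}>2.94.$$
This value solves $2t(\gamma-\lambda)=1-\lambda^2$ for $\lambda=1-2\gamma^2$. So $t-\rho=1-2\gamma^2$, which is the bound required in Lemma 5.3. Note that $0.4<\lambda<0.42$ and $\rho>2.5$.

We now check the hypothesis of Lemma 5.2. Suppose that $X_A$ is not admissible for some $A\in\mathcal B$. Then there is a vector $(u,a)$ with
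$$X_A^Tu=-a,\qquad|a|=1,\qquad|u-tZa|\le\rho.$$
Put $y=Aa$ and $s=|y|=|K_Aa|\le1$. We have
$$0=\langle a,K_Aa\rangle+\langle u,y\rangle\ge\langle a,K_Aa\rangle+t\langle Za,y\rangle-\rho s.$$
From $(K_A-\lambda I)(I-K_A)\succeq0$ we get $\langle a,K_Aa\rangle\ge(s^2+\lambda)/(1+\lambda)$. From $|y-tZa|\le\rho$ we get $2t\langle Za,y\rangle\ge s^2+2t\gamma-1$. Hence
$$0\ge p(s):=\frac{s^2+\lambda}{1+\lambda}+\frac{s^2+2t\gamma-1}{2}-\rho s.$$
The polynomial $p$ is decreasing on $[0,1]$, since $1+2/(1+\lambda)<2.43<\rho$. However,
$$p(1)=1+\lambda-t(1-\gamma)=\frac{2(1-\gamma)}{2\gamma-1}\,(\gamma^3+\gamma^2+\gamma-1)>0,$$
which is a contradiction.

Lemmas 5.2 and 5.3 now provide a balanced point at which (b) holds, with
$$1-\theta\ge\frac{\gamma\epsilon}2\ge\frac{r_*^2-r^2}8,\qquad\lambda_{\min}(S)\ge\frac{2\lambda}{1+\lambda}>\frac12.$$
By Proposition 4.3, this point is an $m$-stable average with the stated $m$.

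Finally, let $X$ be balanced with $\|X-Z\|<r_*$. Repeat the argument with $r$ increased so that $\|X-Z\|\le r<r_*$. Then $X\in\mathcal B$, and the second part of Lemma 5.2 shows that the same reasoning applies to $X$. So $X$ is the Cayley average. $\square$

### 5.4. Spheres and Orthogonal Groups

For the extreme values of $k$, the radius is larger.

**Theorem 5.4.** *Let $k\in\{1,n-1,n\}$. If $\|Y_i-Z\|<\sqrt2$ for some $Z\in S_{n,k}$ and all $i$, then the Cayley average is unique.*

*Proof.* First let $k=1$. The function $x\mapsto\mathbb E\log(1+\langle x,Y_i\rangle)$ is concave and upper semicontinuous on the closed unit ball. It increases strictly in the direction $Z$. Its maximizers thus form a non-empty convex subset of the sphere, which is a single point.

Next let $k=n$. Take any $\gamma$ as above and $t=2/\gamma$. For $A\in\mathcal B$, the matrix $O=Z^TX_A$ is orthogonal, and $OK_A$ has positive definite symmetric part. If $O^Tv=\bar\zeta v$ with $v\neq0$, then $v^*OK_Av=\zeta\,v^*K_Av$, so $\operatorname{Re}\zeta>0$. Since $O$ is normal, it follows that $O+O^T\succ0$. Now $\mathcal N_{X_A}$ consists of the vectors $(-X_Aa,a)$, on which
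$$\alpha_t=-2t\big(\langle X_Aa,Za\rangle+\gamma|a|^2\big)<0\quad(a\ne0).$$
So Lemma 5.2 gives an admissible balanced point. Equality holds in (2.3), so $S=K=I$, and we conclude by Lemma 5.3 and Proposition 4.3.

Finally, let $k=n-1$, and complete each frame to a matrix in $SO(n)$. There is only one rotation $Q$ with $QX=Y$. If $\delta>0$, it is the matrix $Q_*$ from the proof of Theorem 3.2, and if $\delta=0$, it has the eigenvalue $-1$. So completion preserves $D$. It also preserves spectral distances, because the non-zero singular values of $Q-I$ occur in pairs. Since $F=\infty$ on the other component of $O(n)$, the claim follows from the case $k=n$. $\square$

## 6. Sharpness of the Constants

Two points with equal weights are enough to limit all of our constants. We write $e_j$ for the standard basis vectors.

**Proposition 6.1.** *Let $2\le k\le n-2$ and $1<r<\sqrt2$. There are two points at spectral distance $r$ from a balanced point $Z$ such that $Z$ is not a local minimizer of $F$ and the Cayley average is not unique. At $Z$ we have $\mu=4/(4-r^2)$.*

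*Proof.* Write $r=2\sin(\omega/2)$ and $c=\cos\omega\in(0,\frac12)$. Let
$$Z=[e_1,\ e_2,\ e_5,\dots,e_{k+2}],\qquad Y_\pm=[ce_1\pm e_3\sin\omega,\ \ ce_2\pm e_4\sin\omega,\ \ e_5,\dots,e_{k+2}].$$
Then $\|Y_\pm-Z\|=r$ and $Z^TY_\pm=\Gamma:=\operatorname{diag}(c,c,1,\dots,1)$. The point $Z$ is balanced, and $\mu=2/(1+c)=4/(4-r^2)$.

Consider the curve
$$X_\varphi=[e_1\cos\varphi+e_4\sin\varphi,\ \ e_2\cos\varphi-e_3\sin\varphi,\ \ e_5,\dots,e_{k+2}].$$
For either sign,
$$4\,\delta(X_\varphi,Y_\pm)=(1+c\cos\varphi)^2+\sin^2\varphi\sin^2\omega=(1+c)^2+(1+c)(1-2c)\varphi^2+O(\varphi^4).$$
Therefore
$$F(X_\varphi)=F(Z)+(4-3\mu)\varphi^2+O(\varphi^4). \tag{6.1}$$
Since $\mu>\frac43$, the point $Z$ is not a local minimizer.

The reflection $2ZZ^T-I$ exchanges $Y_+$ and $Y_-$, so it preserves $F$. A unique minimizer would be fixed by it, and would thus have the form $ZO$ with $O\in O(k)$. Expanding in principal minors gives $\det(I+O^T\Gamma)\le\det(I+\Gamma)$, so that $F(ZO)\ge F(Z)$. This contradicts (6.1). $\square$

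Letting $r\downarrow1$ shows that neither $\frac43$ nor $1$ can be increased in Theorem 4.4, and that $r_*$ cannot be replaced by a number larger than $1$ in Theorem 5.1. The expansion (6.1) is also valid for $r<1$, and the curve $X_\varphi$ has squared speed $2$. Hence the lower bound $4-3\mu$ on the Hessian in Theorem 4.4 is attained for every $\mu\in[1,\frac43)$.

The radius in Theorem 5.4 is sharp as well. Let $G$ be the rotation by $\pi/2$ in the plane of $e_1$ and $e_2$, and take $Z=[e_1,\dots,e_k]$ and $Y_\pm=G^{\pm1}Z$. Then $\|Y_\pm-Z\|=\sqrt2$. If $k\ge n-1$, the map $G^2$ exchanges the two points and fixes no frame, so the average is not unique. If $k=1$, then $F(x)=-\log\frac14(1-x_2^2)$, which is minimized by both $e_1$ and $-e_1$.

## 7. Conclusion

We have shown that the formula used in [14] to carry momentum on the Stiefel manifold is the negative gradient of a log-determinant. This gives Cayley averaging a variational principle in closed form, a sharp test for global optimality, and a region of uniqueness whose spectral radius does not shrink with $n$ or $k$. By (4.3), the condition number of $F$ at the average, which is the quantity governing the methods of [14], is also bounded independently of the dimension.

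Two questions remain open. First, for $2\le k\le n-2$ we have only located the optimal radius in Theorem 5.1 between $0.9553$ and $1$. The loss comes from the lower bound on $K$ in Lemma 5.2, since Lemma 5.3 at radius $1$ would require $K\succeq\frac12I$. Second, our convergence statement for (4.1) is local. It would be useful to know whether this iteration converges from every point of the ball in Theorem 5.1.

## Appendix A. Proof of Lemma 4.2

Both sides of (4.4) are continuous, and the hypotheses persist when $\theta$ is increased. We may therefore assume that $\theta>0$, that $T$ is invertible and that $L$ has rank $k$. Replacing $L$ by $T^{-1}L$, we may also assume that $T=I$.

Suppose that (a) holds. We use $\det(I+L\Theta_i)=\det(I+\Theta_iL)$, the concavity of $\log\det$ and $\mathbb E\Theta_i=0$ to get
$$\mathbb E\log|\det(I+\Theta_iL)|^2\le\log\det\big(I+L^*\,\mathbb E[\Theta_i^T\Theta_i]\,L\big)\le\log\det(I+\theta L^*L).$$
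The right side equals $\log\det(I+\theta LL^*)$, as required.

Suppose now that (b) holds. On Hermitian matrices with the Frobenius inner product, consider the map $\Psi$ and its adjoint,
$$\Psi(P)=\mathbb E\,\Theta_iP\Theta_i^T,\qquad\Psi^*(Q)=\mathbb E\,\Theta_i^TQ\Theta_i.$$
We first bound $\Psi$ by the Schur test, in the form familiar from the Perron–Frobenius theory of positive maps [7]. Both maps preserve the semidefinite order, and $\Psi^*\Psi(P_1)\preceq\theta^2P_1$. Let $E$ be an eigenvector of $\Psi^*\Psi$ with eigenvalue $\nu$, scaled so that $\|P_1^{-1/2}EP_1^{-1/2}\|=1$. Applying $\Psi^*\Psi$ to $-P_1\preceq E\preceq P_1$ shows that $|\nu|\le\theta^2$. Hence
$$\|\Psi(P)\|_F\le\theta\|P\|_F\quad\text{for all Hermitian }P. \tag{A.1}$$

For any $P\succ0$, concavity applied to the matrices $(I+L\Theta_i)P(I+L\Theta_i)^*$ gives
$$\mathbb E\log|\det(I+L\Theta_i)|^2\le\log\det G'-\log\det P,\qquad G'=P+L\Psi(P)L^*. \tag{A.2}$$
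We choose $P$ depending on $L$. Let
$$H=\theta LL^*,\qquad P=\big(H(I+H)^{-1}\big)^{1/2},\qquad G=P(I+H).$$
These are commuting positive definite matrices, and $G^{-1}H=P$. Using concavity once more,
$$\log\det G'-\log\det G\le\operatorname{Tr}\big(G^{-1}(G'-G)\big)=\operatorname{Tr}\big(L^*G^{-1}L\,\Psi(P)\big)-\operatorname{Tr}(P^2).$$
The non-zero eigenvalues of the Hermitian matrix $L^*G^{-1}L$ are those of $G^{-1}LL^*=P/\theta$. Its Frobenius norm is therefore $\|P\|_F/\theta$. By (A.1) and the Cauchy–Schwarz inequality, the right side above is at most $0$.

Substituting this into (A.2) gives
$$\mathbb E\log|\det(I+L\Theta_i)|^2\le\log\det G-\log\det P=\log\det(I+\theta LL^*),$$
which is (4.4). $\square$
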